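# A Single-Call Projection and Contraction Algorithm: Strong Convergence with Exact Stepsize Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu and Bai proved strong convergence of an anchored projection and contraction algorithm with one operator evaluation per iteration, for Lipschitz pseudo-monotone variational inequalities satisfying a weak closedness condition. Their theorem needs a stepsize constant $\mu<1/2$, a relaxation factor $\gamma<1$ tied to $\mu$, and summable stepsize increments. We change the contraction step, keep the cost per iteration, and bound the stepsizes by an arbitrary constant. On the same problem class, and for every $\gamma\in(0,2)$, we determine exactly when strong convergence is guaranteed: for $\mu<1$ if the increments tend to zero, and for $\mu\le1/2$ if they are bounded away from zero. The second case includes a secant stepsize with no control on its growth. With a clipped stepsize, Lipschitz continuity on bounded sets suffices. With suitable parameters, the method also handles demiclosed $L$-Lipschitz problems whose solutions are all $\rho$-weak Minty solutions, for every $\rho<1/L$.

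**Keywords:** variational inequality, projection and contraction algorithm, extrapolation from the past, adaptive stepsize, strong convergence

**AMS subject classifications.** 47J20, 65K15, 90C33

## 1 Introduction

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathbb H$, and let $F:\mathbb H\to\mathbb H$ be continuous. We look for $x\in\mathcal C$ with
$$\langle Fx,z-x\rangle\ge0,\qquad\forall z\in\mathcal C.\tag{1.1}$$
The set $\mathcal S$ of such points is always taken to be nonempty.

The projection and contraction method [6, 19] for an $L$-Lipschitz operator is
$$\begin{cases}y_n=P_{\mathcal C}(x_n-\lambda Fx_n),\\ d_n=x_n-y_n-\lambda(Fx_n-Fy_n),\\ x_{n+1}=x_n-\gamma\dfrac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2}\,d_n.\end{cases}\tag{1.2}$$
It accepts all $\lambda\in(0,1/L)$ and $\gamma\in(0,2)$, at the price of two values of $F$ per iteration. Popov's method [15] and the forward-reflected-backward method [11] recycle an old value and need only one new one. Their stepsizes are smaller; the bound in [11] is $1/(2L)$.

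Shehu and Bai [18] combined these ideas with Halpern's anchor [5] and a stepsize rule of the type in [9]:
$$\begin{cases}w_n=\alpha_nx_0+(1-\alpha_n)x_n,\qquad y_n=P_{\mathcal C}(w_n-\lambda_nFy_{n-1}),\\ u_n=y_n+\lambda_n(Fy_{n-1}-Fy_n),\qquad d_n=w_n-u_n,\\ x_{n+1}=u_n-\gamma\dfrac{\max\{\langle u_n-y_n,d_n\rangle,0\}}{\|d_n\|^2}\,d_n,\\ \lambda_{n+1}=\min\Big\{\dfrac{\mu\|y_n-y_{n-1}\|}{\|Fy_n-Fy_{n-1}\|},\ \lambda_n+\tau_n\Big\}.\end{cases}\tag{1.3}$$
They assume that $F$ is Lipschitz and pseudo-monotone on $\mathbb H$, and that
$$z_n\rightharpoonup z,\quad\liminf_{n\to\infty}\|Fz_n\|=0\quad\Longrightarrow\quad Fz=0.\tag{1.4}$$
Their Theorem 3.2 gives $x_n,y_n\to P_{\mathcal S}(x_0)$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$, and
$$\sum_n\tau_n<\infty,\qquad0<\mu<\frac12,\qquad0<\gamma<\frac{1-4\mu^2}{1-3\mu^2}.\tag{1.5}$$
Here we have eliminated their auxiliary parameter $\epsilon$. They suggest relaxing the bound on $\mu$ as a further problem.

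Other single-call methods address some of these restrictions. Böhm [2] lets the stepsize approach $1/L$ in unconstrained problems, provided the correction weight tends to zero. Chang, Li and Yang [3] allow fixed steps below $1/L$ for monotone problems by averaging; without constraints, their method is Popov's with half that step. Adaptive methods without line search for monotone problems appear in [3, 10, 12, 17]. The rules in [3, 10] let the stepsize recover from small values, but bound the ratio $\lambda_{n+1}/\lambda_n$.

Beyond monotonicity, the weak Minty condition [4] is treated for all $\rho<1/L$ in [1, 14], using inner loops. The same range is reached in [20] by the optimistic gradient method, for unconstrained problems and with fixed steps computed from $\rho$ and $L$.

**Our Contributions.** We start the contraction step at $w_n$ in place of $u_n$. Each iteration still uses one projection and one new value of $F$. The stepsizes are bounded by an arbitrary constant $\Lambda$, which (1.5) also implies.

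- **The full parameter range.** Under the assumptions of [18] on $F$ and $\alpha_n$, condition (1.5) is replaced by $\tau_n\to0$, $0<\mu<1$ and $0<\gamma<2$. These are the ranges of the two-call method (1.2). The stepsize may also grow by any fixed factor below $1/\mu$ at each iteration.
- **A secant stepsize without growth control.** For $\mu\le1/2$, the term $\lambda_n+\tau_n$ can be deleted altogether. We know of no earlier convergence theorem for such a rule in a single-call method for (1.1).
- **Exactness.** On this problem class, the bounds $\mu<1$ and $\mu\le1/2$ are both necessary, and $\gamma=2$ cannot be admitted. The original scheme (1.3) can already fail at $\mu=1/\sqrt3$.
- **Larger problem classes.** With a clipped stepsize, $F$ need only be Lipschitz on bounded sets. For globally Lipschitz $F$ and suitable parameters, pseudo-monotonicity and (1.4) can be weakened to demiclosedness and the weak Minty inequality at every solution, for any $\rho<1/L$.

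**Outline.** Section 2 collects definitions and two lemmas. Section 3 states the algorithm and proves its convergence. Section 4 shows that the parameter bounds are exact, and Section 5 concludes.

## 2 Preliminaries

For $y\in\mathcal C$, put
$$N_{\mathcal C}(y)=\{u:\langle u,z-y\rangle\le0\ \ \forall z\in\mathcal C\},\qquad Ay=Fy+N_{\mathcal C}(y).$$
Then $\mathcal S=\{y\in\mathcal C:0\in Ay\}$. The operator $N_{\mathcal C}$ is monotone, and $y=P_{\mathcal C}(x)$ if and only if $y\in\mathcal C$ and $x-y\in N_{\mathcal C}(y)$. Also,
$$\langle Fy,y-z\rangle\le\langle v,y-z\rangle,\qquad\forall y,z\in\mathcal C,\ v\in Ay.\tag{2.1}$$

**Definition 2.1** We say that

(a) $F$ is *pseudo-monotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$, for all $x,y\in\mathbb H$;

(b) $p\in\mathcal C$ is a *$\rho$-weak Minty solution*, where $\rho\ge0$, if $\langle v,y-p\rangle\ge-\rho\|v\|^2$ for all $y\in\mathcal C$ and $v\in Ay$;

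(c) problem (1.1) is *demiclosed* if $z_n\in\mathcal C$, $z_n\rightharpoonup z$, $v_n\in Az_n$ and $v_n\to0$ imply $z\in\mathcal S$.

In finite dimensions, (c) follows from (2.1) and the continuity of $F$. The next two lemmas use known arguments; the second is essentially contained in the proof of [18, Theorem 3.2].

**Lemma 2.1** *Suppose that every point of $\mathcal S$ is a $\rho$-weak Minty solution. If $\rho=0$, or if $F$ is $L$-Lipschitz with $\rho L<1$, then $\mathcal S$ is closed and convex.*

**Proof.** The $\rho$-weak Minty solutions form a closed convex set, so it is enough to show that each such point $p$ lies in $\mathcal S$.

If $\rho=0$, take $y=p+t(z-p)$ with $z\in\mathcal C$, and $v=Fy$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle Fp,z-p\rangle\ge0$.

In the other case, fix $\lambda\in(\rho,1/L)$. Banach's theorem gives a point $y=P_{\mathcal C}(p-\lambda Fy)$. Then $v=(p-y)/\lambda\in Ay$, so $-\lambda\|v\|^2\ge-\rho\|v\|^2$. Hence $v=0$ and $p=y\in\mathcal S$. □

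**Lemma 2.2** *If $F$ is continuous, pseudo-monotone and satisfies (1.4), then every solution is a $0$-weak Minty solution and (1.1) is demiclosed.*

**Proof.** The first claim follows from pseudo-monotonicity and (2.1).

Take $z_n,z,v_n$ as in Definition 2.1(c). Then $z\in\mathcal C$; suppose $z\notin\mathcal S$. In that case $Fz\ne0$, so $\liminf\|Fz_n\|>0$ by (1.4). Choose $z'\in\mathcal C$ with $\langle Fz,z'-z\rangle<0$. For small $t>0$, the point $x=z+t(z'-z)\in\mathcal C$ satisfies $\langle Fx,z-x\rangle>0$.

Since $z_n\rightharpoonup z$, the sequence $\{z_n\}$ is bounded. By continuity of $F$ at $x$, there is $\varepsilon>0$ such that, for all large $n$,
$$\langle Fx',z_n-x'\rangle>0\quad\text{whenever }\|x'-x\|\le\varepsilon.$$
Pseudo-monotonicity gives $\langle Fz_n,z_n-x'\rangle\ge0$. Taking $x'=x+\varepsilon Fz_n/\|Fz_n\|$ and using (2.1), we get
$$\varepsilon\|Fz_n\|\le\langle Fz_n,z_n-x\rangle\le\langle v_n,z_n-x\rangle\to0,$$
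a contradiction. □

## 3 Main Results

### 3.1 The Proposed Algorithm

**Assumption 3.1** *Problem (1.1) is demiclosed, and there is $\rho\ge0$ such that every point of $\mathcal S$ is a $\rho$-weak Minty solution.*

By Lemma 2.2, the problems considered in [18] satisfy this assumption with $\rho=0$.

**Algorithm 3.1**

**Initialization.** Take $\mu>0$, $\gamma\in(0,2)$, $\sigma\in[0,1)$, $\kappa\ge1$, $\nu\ge0$ and $0<\lambda_0\le\Lambda<\infty$. Take $\alpha_n\in[0,1)$, $\tau_n\ge0$ and $x_0,y_{-1}\in\mathbb H$.

**Iterative Step.** For $n\ge0$, set
$$\begin{cases}w_n=\alpha_nx_0+(1-\alpha_n)x_n,\\ y_n=P_{\mathcal C}(w_n-\lambda_nFy_{n-1}),\\ d_n=w_n-y_n-\lambda_n(Fy_{n-1}-Fy_n),\\ x_{n+1}=w_n-\gamma\beta_nd_n,\end{cases}\qquad\beta_n=\max\Big\{\frac{\langle w_n-y_n,d_n\rangle}{\|d_n\|^2}-\sigma,\ 0\Big\},\tag{3.1}$$
with $\beta_n=0$ if $d_n=0$. Then set
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|y_n-y_{n-1}\|}{\|Fy_n-Fy_{n-1}\|},\ \ \kappa\lambda_n+\tau_n,\ \ \frac{\Lambda}{1+\nu\|Fy_n\|}\Big\},\tag{3.2}$$
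where the first entry is $+\infty$ if $Fy_n=Fy_{n-1}$.

**Assumption 3.2** *One of the following two conditions holds:*

- **(L1)** *$F$ is $L$-Lipschitz, $\nu=0$, and $\rho\le\sigma\min\{\lambda_0,\mu/L\}$;*
- **(L2)** *$F$ is Lipschitz on bounded sets, $\nu>0$, and $\rho=0$.*

*In addition, one of the following two conditions holds:*

- **(P1)** *$\tau_n\to0$ and $\mu\,\kappa^{(1+\sigma)/(1-\sigma)}<1$;*
- **(P2)** *$\sigma=0$ and $\mu\le1/2$, with $\kappa$ and $\tau_n$ arbitrary.*

**Remark 3.1**

(i) The basic choice is $\sigma=\nu=0$ and $\kappa=1$. If also $\Lambda=\lambda_0+\sum\tau_n<\infty$, then (3.2) is the stepsize rule of (1.3).

(ii) If $\nu=0$ and $\tau_n\equiv\Lambda$, then (3.2) is the secant rule
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|y_n-y_{n-1}\|}{\|Fy_n-Fy_{n-1}\|},\ \Lambda\Big\}.\tag{3.3}$$

(iii) The idea of pairing a recycled operator value with a half-space projection is not new. With $\alpha_n=\sigma=0$, $\gamma=1$ and a constant stepsize, (3.1) is the one-operator iteration of Johnstone and Eckstein [7, Section 4] with averaging parameter one. Their analysis assumes cocoercivity. Related single-call Polyak-type methods for monotone equations are studied by Li [8]. The shift $\sigma$ follows Pethick et al. [13, 14].

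We use the notation
$$r_n=w_n-y_n,\qquad e_n=\lambda_n(Fy_{n-1}-Fy_n),\qquad m_n=w_{n+1}-w_n,$$
$$\delta_n=\|y_n-y_{n-1}\|,\qquad h_n=\beta_n\|d_n\|,\qquad s_n=\frac{\lambda_{n+1}}{\lambda_n},\qquad k=\frac1{1-\sigma}.$$
Thus $r_n=d_n+e_n$. The projection step gives
$$r_n-\lambda_nFy_{n-1}=d_n-\lambda_nFy_n\in N_{\mathcal C}(y_n),\qquad\text{so}\qquad d_n/\lambda_n\in Ay_n.\tag{3.4}$$
The definition of $\beta_n$ gives
$$\langle e_n,d_n\rangle+(1-\sigma)\|d_n\|^2=\langle r_n,d_n\rangle-\sigma\|d_n\|^2\le\beta_n\|d_n\|^2=h_n\|d_n\|.\tag{3.5}$$
From (3.2), (3.5) and the Cauchy–Schwarz inequality,
$$s_n\|e_n\|\le\mu\delta_n,\qquad\|d_n\|\le k(\|e_n\|+h_n).\tag{3.6}$$

### 3.2 Strong Convergence Analysis

We first show that the contraction step never increases the distance to a solution, however poorly $Fy_{n-1}$ predicts $Fy_n$. The prediction error can then be estimated separately. This separation removes the coupling between $\mu$ and $\gamma$.

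**Lemma 3.1** *Let Assumptions 3.1 and 3.2 hold. Let $p\in\mathcal S$ and $R=\|x_0-p\|$. Then, for all $n\ge0$,*
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\gamma(2-\gamma)h_n^2,\tag{3.7}$$
$$\|x_n-p\|\le R,\qquad\|w_n-p\|\le R,\qquad\|m_n\|\le2h_n+2R\alpha_{n+1}.\tag{3.8}$$
*Moreover, there is $\underline\lambda>0$ with $\underline\lambda\le\lambda_n\le\Lambda$ for all $n$.*

**Proof.** Under (L1), induction in (3.2) gives $\lambda_n\ge\underline\lambda:=\min\{\lambda_0,\mu/L\}$, and hence $\rho\le\sigma\lambda_n$. Under (L2), the last inequality holds because $\rho=0$. By (3.4) and Assumption 3.1,
$$\langle d_n,y_n-p\rangle\ge-\frac{\rho}{\lambda_n}\|d_n\|^2\ge-\sigma\|d_n\|^2.$$
Therefore
$$\beta_n\langle d_n,w_n-p\rangle\ge\beta_n\big(\langle d_n,r_n\rangle-\sigma\|d_n\|^2\big)=h_n^2.$$
Expanding $\|w_n-p-\gamma\beta_nd_n\|^2$ proves (3.7). The first two bounds in (3.8) follow by induction. The third follows from $m_n=-\gamma\beta_nd_n+\alpha_{n+1}(x_0-x_{n+1})$.

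It remains to bound $\lambda_n$ from below under (L2). As $p=P_{\mathcal C}(p)$,
$$\|y_{n+1}-p\|\le\|w_{n+1}-p\|+\lambda_{n+1}\|Fy_n\|\le R+\Lambda/\nu.$$
So $F$ has a Lipschitz constant $L'>0$ on $\{y_n:n\ge-1\}$, and $G=\sup_n\|Fy_n\|$ is finite. Induction gives $\lambda_n\ge\min\{\lambda_0,\mu/L',\Lambda/(1+\nu G)\}$. □

Put $T=\Lambda/\underline\lambda\ge1$, so that $1/T\le s_n\le T$. Both (P1) and (P2) imply $\mu<1$. Hence (3.6) gives
$$\|e_n\|\le T\delta_n,\qquad\|d_n\|\le k(T\delta_n+h_n),\qquad\|r_n\|\le(k+1)(T\delta_n+h_n).\tag{3.9}$$

The next lemma is the main estimate.

**Lemma 3.2** *Let Assumptions 3.1 and 3.2 hold. There are $q\in(0,1)$, $K>0$ and numbers $b_n\ge\delta_n^2$ such that, for all large $n$,*
$$b_{n+1}\le q\,b_n+K(h_n^2+\alpha_{n+1}^2).\tag{3.10}$$

**Proof.** Put $g_n=h_n+\|m_n\|$. The symbols $K_i$ denote constants independent of $n$. By (3.8), $g_n\le3h_n+2R\alpha_{n+1}$. By Young's inequality, it therefore suffices to find $b_n\ge\delta_n^2$ and $q_0\in(0,1)$ with
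$$b_{n+1}\le q_0b_n+K_0\big(g_n\sqrt{b_n}+g_n^2\big)\quad\text{for all large }n.\tag{3.11}$$

Since normal cones are cones, (3.4) gives
$$r_{n+1}-\lambda_{n+1}Fy_n\in N_{\mathcal C}(y_{n+1}),\qquad s_nd_n-\lambda_{n+1}Fy_n\in N_{\mathcal C}(y_n).$$
By monotonicity of $N_{\mathcal C}$,
$$\langle y_{n+1}-y_n,\ r_{n+1}-s_nd_n\rangle\ge0.\tag{3.12}$$
We use this in two ways, together with the identity $r_n+m_n=r_{n+1}+(y_{n+1}-y_n)$.

First, eliminating $r_{n+1}$ gives $\delta_{n+1}^2\le\langle y_{n+1}-y_n,\,r_n+m_n-s_nd_n\rangle$. Thus
$$\delta_{n+1}\le\|r_n-s_nd_n\|+\|m_n\|.\tag{3.13}$$
Second, taking squared norms in the identity and applying (3.12) gives
$$\|r_n+m_n\|^2\ge\|r_{n+1}\|^2+\delta_{n+1}^2-2s_n\delta_{n+1}\|d_n\|\ge\|r_{n+1}\|^2+\tfrac12\delta_{n+1}^2-2s_n^2\|d_n\|^2.\tag{3.14}$$

*Case (P1).* Write $s=s_n$, $d=d_n$ and $\tilde e=e_n-\beta_nd_n$. By (3.5), $\langle\tilde e,d\rangle\le-(1-\sigma)\|d\|^2$. This yields, in turn,
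$$\|d\|\le k\|\tilde e\|,\qquad\|\tilde e+(1-\sigma)d\|\le\|\tilde e\|,\qquad\|\tilde e+d\|\le(1+\sigma k)\|\tilde e\|=k\|\tilde e\|.$$
If $s\le1$, then
$$\|\tilde e+(1-s)d\|=\|s\tilde e+(1-s)(\tilde e+d)\|\le\big(1+(k-1)(1-s)\big)\|\tilde e\|\le s^{1-k}\|\tilde e\|.$$
If $s\ge1$, then
$$\|\tilde e+(1-s)d\|\le\big(1+k(s-1)\big)\|\tilde e\|\le s^k\|\tilde e\|.$$
In each line, the last step compares a convex power of $s$ with its tangent at $s=1$.

Now $r_n-sd=\tilde e+(1-s)d+\beta_nd$, and $\|\tilde e\|\le\mu\delta_n/s+h_n$ by (3.6). So (3.13) gives
$$\delta_{n+1}\le\max\{s^{1-k},s^k\}\Big(\frac{\mu\delta_n}{s}+h_n\Big)+g_n.$$
Define $b_n=(\lambda_n/\underline\lambda)^{2k}\delta_n^2\ge\delta_n^2$. Multiplying the last inequality by $(\lambda_{n+1}/\underline\lambda)^k=s^k(\lambda_n/\underline\lambda)^k$, we obtain
$$\sqrt{b_{n+1}}\le\mu\max\{1,s_n^{2k-1}\}\sqrt{b_n}+K_1g_n.$$
We have $s_n\le\kappa+\tau_n/\underline\lambda$, $\tau_n\to0$ and $2k-1=(1+\sigma)/(1-\sigma)$. By (P1), the coefficient of $\sqrt{b_n}$ is eventually bounded by a constant below one. Squaring gives (3.11).

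*Case (P2).* Now $\sigma=0$ and $k=1$. By (3.5) and (3.6),
$$\|r_n\|^2+\|d_n\|^2=\|e_n\|^2+2\langle r_n,d_n\rangle\le\|e_n\|^2+2h_n(\|e_n\|+h_n)\le(\|e_n\|+2h_n)^2.$$
Multiply by $2s_n^2$, and use $s_n\|e_n\|\le\delta_n/2$ and $1/T\le s_n\le T$:
$$2s_n^2\|d_n\|^2\le\tfrac12(\delta_n+4Th_n)^2-2T^{-2}\|r_n\|^2.$$
Inserting this into (3.14) gives
$$\|r_{n+1}\|^2+\tfrac12\delta_{n+1}^2\le(\|r_n\|+\|m_n\|)^2-2T^{-2}\|r_n\|^2+\tfrac12(\delta_n+4Th_n)^2.\tag{3.15}$$
Next, $r_n-s_nd_n=(1-s_n)r_n+s_ne_n$. So (3.13) gives $\delta_{n+1}\le\frac12\delta_n+T\|r_n\|+\|m_n\|$, and hence
$$\delta_{n+1}^2\le\tfrac12\delta_n^2+4T^2\|r_n\|^2+4\|m_n\|^2.\tag{3.16}$$
Let $\vartheta=1/(2T^4)$ and $b_n=2\|r_n\|^2+(1+\vartheta)\delta_n^2$. Adding twice (3.15) to $\vartheta$ times (3.16), we find
$$b_{n+1}\le2(1-T^{-2})\|r_n\|^2+\big(1+\tfrac\vartheta2\big)\delta_n^2+K_2\big(g_n\sqrt{b_n}+g_n^2\big).$$
This gives (3.11) with $q_0=\max\{1-T^{-2},\,(1+\vartheta/2)/(1+\vartheta)\}<1$. □

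**Theorem 3.1** *Let Assumptions 3.1 and 3.2 hold, and let $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge in norm to $x^*=P_{\mathcal S}(x_0)$, and $\operatorname{dist}(0,Ay_n)\to0$.*

**Proof.** Under (L1), $\rho L\le\sigma\mu<1$; under (L2), $\rho=0$. So $x^*$ is well defined by Lemma 2.1. The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ gives
$$\|w_{n+1}-x^*\|^2\le(1-\alpha_{n+1})\|x_{n+1}-x^*\|^2+2\alpha_{n+1}\langle x_0-x^*,w_{n+1}-x^*\rangle.\tag{3.17}$$
Take $q,K,b_n$ from Lemma 3.2, let $\chi=\gamma(2-\gamma)\in(0,1]$, and define
$$a_n=\|w_n-x^*\|^2+\frac{\chi}{4K}b_n,\qquad t_n=2\langle x_0-x^*,w_{n+1}-x^*\rangle+\alpha_{n+1}.$$
The sequence $\{t_n\}$ is bounded by (3.8). For large $n$ we have $\alpha_{n+1}\le(1-q)/2$, so
$$1-\alpha_{n+1}\ge\tfrac12,\qquad q\le1-\alpha_{n+1}-\tfrac{1-q}{2}.$$
Combining (3.7), (3.10) and (3.17), we get for all large $n$
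$$a_{n+1}\le(1-\alpha_{n+1})a_n+\alpha_{n+1}t_n-c\,(h_n^2+\delta_n^2),\qquad c=\min\Big\{\frac\chi4,\frac{\chi(1-q)}{8K}\Big\}.\tag{3.18}$$

We finish with a subsequence argument of the usual kind (cf. [16]). Fix $\varepsilon>0$. We claim that
$$\alpha_{n+1}t_n-c\,(h_n^2+\delta_n^2)\le\varepsilon\alpha_{n+1}\quad\text{for all large }n.\tag{3.19}$$
Otherwise $c(h_n^2+\delta_n^2)<\alpha_{n+1}(t_n-\varepsilon)$ along a subsequence. Along it, $t_n>\varepsilon$ and $h_n,\delta_n\to0$. By (3.8) and (3.9), $d_n$, $r_n$ and $m_n$ also tend to zero along it.

Pass to a further subsequence with $w_n\rightharpoonup z$. Then $y_n\rightharpoonup z$, $w_{n+1}\rightharpoonup z$ and $d_n/\lambda_n\to0$. By (3.4) and demiclosedness, $z\in\mathcal S$. Thus $t_n\to2\langle x_0-x^*,z-x^*\rangle\le0$ along this subsequence, contradicting $t_n>\varepsilon$. This proves (3.19).

By (3.18) and (3.19), $a_{n+1}-\varepsilon\le(1-\alpha_{n+1})(a_n-\varepsilon)$ for all large $n$. Since $\sum\alpha_n=\infty$, we obtain $\limsup a_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $a_n\to0$.

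Hence $w_n\to x^*$ and $\delta_n\to0$. By (3.7), $x_n\to x^*$ and $h_n\to0$. Finally, (3.9) gives $r_n,d_n\to0$. Therefore $y_n\to x^*$ and $\operatorname{dist}(0,Ay_n)\le\|d_n\|/\underline\lambda\to0$. □

With Lemma 2.2, we obtain the direct improvement of [18, Theorem 3.2].

**Corollary 3.1** *Let $F$ be pseudo-monotone and satisfy (1.4). Suppose that $F$ is Lipschitz and $\nu=0$, or that $F$ is Lipschitz on bounded sets and $\nu>0$. Let $\sigma=0$, $\gamma\in(0,2)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n,y_n\to P_{\mathcal S}(x_0)$ in each of the following cases:*

*(i) $0<\mu<1$, $1\le\kappa<1/\mu$ and $\tau_n\to0$;*

*(ii) $0<\mu\le1/2$, with any $\kappa\ge1$ and any $\tau_n\ge0$.*

The next result gives a residual rate. It also shows that the stepsizes recover to a level set by the behavior of $F$ near the limit.

**Corollary 3.2** *Let the hypotheses of Theorem 3.1 hold.*

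*(i) If $\alpha_n=1/(n+2)$, then $\min_{0\le n\le N}\operatorname{dist}(0,Ay_n)=o(N^{-1/2})$.*

*(ii) Let $L_*$ be the infimum of the Lipschitz constants of $F$ on balls centered at $x^*$. If $\kappa>1$ or $\sum\tau_n=\infty$, then, with $\mu/0=+\infty$,*
$$\liminf_{n\to\infty}\lambda_n\ge\min\Big\{\frac{\mu}{L_*},\ \frac{\Lambda}{1+\nu\|Fx^*\|}\Big\}.$$

**Proof.** (i) We have $a_n\to0$, $t_n\to0$ and $\sum_{n=N}^{2N-1}\alpha_{n+1}\le1$. Summing (3.18) gives
$$c\sum_{n=N}^{2N-1}(h_n^2+\delta_n^2)\le a_N+\sup_{n\ge N}|t_n|\to0.$$
The claim follows from (3.4) and (3.9).

(ii) Fix $\ell>0$ below the stated minimum. Since $y_n\to x^*$, the first and third entries in (3.2) eventually exceed $\ell$. From then on, $\lambda_{n+1}\ge\min\{\ell,\kappa\lambda_n+\tau_n\}$. So $\lambda_n$ reaches $\ell$ after finitely many steps and never falls below it again. □

**Remark 3.2** Theorem 3.1 covers every $L$-Lipschitz problem satisfying Assumption 3.1 with $\rho L<1$. Choose $\sigma,\mu\in(0,1)$ with $\sigma\mu\ge\rho L$, and take $\lambda_0\ge\rho/\sigma$, $\kappa=1$, $\nu=0$ and $\tau_n\to0$. This choice needs an upper bound on $\rho$ and an upper bound below one on $\rho L$. Unlike [1, 14], the method has no inner loop. Unlike the fixed-step result in [20], it allows constraints and adaptive steps.

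For example, let $\mathcal C=\mathbb H=\mathbb R^2$ and let $F$ be the rotation by an angle $\varphi\in(\pi/2,\pi)$. Assumption 3.1 holds with $\rho=-\cos\varphi$, and $L=1$, but $F$ is not pseudo-monotone.

## 4 Sharpness of the Algorithmic Parameters

We study the parameters through exact examples in place of numerical experiments. Throughout this section, $\sigma=\nu=0$ and $\kappa=1$. All examples have $\mathcal C=\mathbb H$, so that
$$r_n=\lambda_nFy_{n-1},\qquad d_n=\lambda_nFy_n.\tag{4.1}$$

### 4.1 The Stepsize Constant

Fix $\gamma\in(0,2)$, $\Lambda>0$, $\{\tau_n\}$, and $\{\alpha_n\}$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Call $\mu>0$ *admissible* if $x_n\to P_{\mathcal S}(x_0)$ for every solvable problem with a Lipschitz pseudo-monotone operator satisfying (1.4), and for all $x_0$, $y_{-1}$ and $\lambda_0\in(0,\Lambda]$.

**Theorem 4.1**

*(i) If $\tau_n\to0$, then $\mu$ is admissible if and only if $\mu<1$.*

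*(ii) If $\inf_n\tau_n>0$, in particular for the secant rule (3.3), then $\mu$ is admissible if and only if $\mu\le1/2$.*

**Proof.** Sufficiency is Corollary 3.1. For necessity, take $\mathbb H=\mathbb R$. By (4.1), as long as the values $Fy_n$ alternate in sign, we have $\beta_n=0$ and $x_{n+1}=w_n=x_0$.

*Failure for $\mu\ge1$ and any $\{\tau_n\}$.* Let $Fx=x/\Lambda$, $\lambda_0=\Lambda$, $x_0=1$ and $y_{-1}=2$. By induction, $\lambda_n=\Lambda$, the points $y_n=1-y_{n-1}$ alternate between $-1$ and $2$, and $x_n=1$. However, $\mathcal S=\{0\}$.

*Failure for $1/2<\mu<1$ and $\tau:=\inf_n\tau_n>0$.* We construct a periodic orbit. Since $2\mu>1$, there is a rational $\theta>1$ with $\theta^2<\mu(1+\theta)$. This forces $\theta<2\mu<2$. Put
$$\omega=\frac{\theta^2}{\mu(1+\theta)}\in(0,1),\qquad Q=\frac{\omega}{1-\omega}=\frac{\theta^2}{\mu(1+\theta)-\theta^2}>\theta^2.\tag{4.2}$$
The last inequality holds because $\mu(1+\theta)-\theta^2<1+\theta-\theta^2<1$.

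For an even integer $P\ge6$ and $\xi\in[0,1]$, define $P$-periodic sequences by
$$\ell_0=\xi,\quad\ell_1=2,\quad\ell_n=\theta^{n-2}\ \ (2\le n\le P-1),\qquad\omega_n=\frac{\ell_{n+1}}{\mu(\ell_n+\ell_{n-1})}.$$
Then $\omega_n=\omega$ for $3\le n\le P-2$, while
$$\omega_0=\frac{2}{\mu(\xi+\theta^{P-3})},\quad\omega_1=\frac1{\mu(2+\xi)},\quad\omega_2=\frac{\theta}{3\mu},\quad\omega_{P-1}=\frac{\xi}{\mu\theta^{P-4}(1+\theta)}.$$
For large $P$, all these numbers are below one for every $\xi\in[0,1]$. Hence
$$\Pi(\xi)=\prod_{n=0}^{P-1}\frac{\omega_n}{1-\omega_n}$$
is continuous on $[0,1]$, and $\Pi(0)=0$. Also $\Pi(1)\ge c'(Q/\theta^2)^P$, with $c'>0$ independent of $P$. By (4.2), we may fix $P$ so large that $\Pi(1)>1$. We then fix $\xi\in(0,1)$ with $\Pi(\xi)=1$.

Because $\Pi(\xi)=1$, there is a positive $P$-periodic sequence $\{f_n\}$ with $f_n/f_{n-1}=\omega_n/(1-\omega_n)$. Equivalently, $\omega_n=f_n/(f_n+f_{n-1})$, that is,
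$$\frac{\mu(\ell_n+\ell_{n-1})}{f_n+f_{n-1}}=\frac{\ell_{n+1}}{f_n}.\tag{4.3}$$
After multiplying $\{f_n\}$ by a large constant, we may assume that $\ell_{n+1}/f_n\le\min\{\tau,\Lambda\}$ for all $n$.

Let $z_n=\frac12+(-1)^n\ell_n$. These points are positive for even $n$ and negative for odd $n$. The points $z_0,\dots,z_{P-1}$ are distinct, because $\xi<1$ and no power of the non-integer rational $\theta$ equals $2$. Let $F$ be the piecewise linear interpolant of
$$F(0)=0,\qquad F(z_n)=(-1)^nf_n,$$
continued with slope one beyond the outermost nodes. Then $F$ is Lipschitz and $xF(x)>0$ for $x\ne0$. So $F$ is pseudo-monotone and $\mathcal S=\{0\}$. Condition (1.4) holds by continuity.

Start from $x_0=\frac12$, $y_{-1}=z_{-1}$ and $\lambda_0=\ell_0/f_{-1}$. Suppose that $x_n=\frac12$, $y_{n-1}=z_{n-1}$ and $\lambda_n=\ell_n/f_{n-1}$. Then
$$y_n=\tfrac12-\lambda_n(-1)^{n-1}f_{n-1}=z_n.$$
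The values $Fy_{n-1}$ and $Fy_n$ have opposite signs, so $x_{n+1}=\frac12$. By (4.3), the first entry of (3.2) equals $\ell_{n+1}/f_n$. By our scaling it is the smallest entry, so $\lambda_{n+1}=\ell_{n+1}/f_n$. Thus $x_n=\frac12\notin\mathcal S$ for all $n$. □

**Remark 4.1** The clipping in (L2) cannot be omitted when $1/2<\mu<1$. For $n\ge-1$, take $\ell_n=\theta^{n+1}$ and $f_n=MQ^n$, with $M$ so large that $\ell_0/f_{-1}\le\Lambda$. Then (4.3) holds and $\ell_n/f_{n-1}$ decreases. The interpolant $F$ is now increasing and Lipschitz on bounded sets. The same induction gives $x_n\equiv\frac12$, whatever $\{\tau_n\}$ is.

### 4.2 The Contraction Step

**Proposition 4.1** *In each case below there are a monotone linear problem in $\mathbb R^2$, initial data, and $\alpha_n\in[0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, for which $\{x_n\}$ does not converge:*

*(i) Algorithm 3.1 run with $\gamma=2$ and any $\mu>0$;*

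*(ii) the scheme (1.3) with $\mu=1/\sqrt3$ and any $\gamma$.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. In both cases the stepsize will be constant, with $\lambda_nFz=i\eta z$ for some $\eta\in(0,1)$. We exhibit an orbit
$$y_n=\zeta^n,\qquad x_n=\zeta^n(1+i\eta\bar\zeta),\qquad\zeta=e^{-2\pi i/P}.$$
Set $\alpha_n=1/(n+2)$ if $P$ divides $n$, and $\alpha_n=0$ otherwise. On such an orbit $w_n=x_n$, the equation for $y_n$ holds, $r_n=i\eta\zeta^{n-1}$ and $d_n=i\eta\zeta^n$. Only the update of $x_n$ remains to be checked.

(i) Choose $P\ge5$ with $\eta=\tan(\pi/P)\le\mu$. Let $Fz=i\eta z/\Lambda$ and $\lambda_0=\Lambda$. Then $\lambda_n=\Lambda$ and $\beta_n=\operatorname{Re}\zeta>0$. Since $\zeta(1+i\eta)=1-i\eta$, we have
$$(\zeta-1)(1+i\eta\bar\zeta)=-i\eta(\zeta+\bar\zeta).$$
This is the update $x_{n+1}=x_n-2\beta_nd_n$.

(ii) Let $P=6$, $Fz=iz$ and $\lambda_0=\eta=1/\sqrt3$. Then $\lambda_n=\eta$. We have $\langle u_n-y_n,d_n\rangle=\eta^2(\operatorname{Re}\zeta-1)<0$, so (1.3) requires $x_{n+1}=x_n-d_n$. This holds because
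$$(\zeta-1)(1+i\eta\bar\zeta)=e^{-2\pi i/3}\cdot\eta e^{i\pi/6}=-i\eta.\qquad\square$$

## 5 Conclusion and Discussion

When the contraction step starts at the anchored point, one operator evaluation per iteration supports the same ranges $\mu<1$ and $\gamma<2$ as the classical two-call method. Summable stepsize increments are unnecessary. On the problem class of [18], vanishing increments guarantee strong convergence exactly when $\mu<1$, and increments bounded away from zero do so exactly when $\mu\le1/2$.

These results concern convergence and admissible parameters. The coefficient $\beta_n$ may vanish at some iterations, and we claim neither a smaller worst-case complexity constant nor a measured speedup. Two questions remain open here. The first is the exact threshold for $\mu$ when $\tau_n\to0$ and $\kappa>1$ is fixed, where our conditions are only shown to be sufficient. The second is whether the secant rule (3.3) allows $\mu>1/2$ for Lipschitz monotone operators, since our periodic example is only shown to be pseudo-monotone.
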